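\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\good}{\beta_{\mathrm{good}}}
\newcommand{\bad}{\beta_{\mathrm{bad}}}

\title{Learning Rate Annealing Can Help in Convex Problems:\\A Proof Without Stopping-Time Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two learning rate schedules that stop at the same train loss need not have the same test loss.
\citet{nakkiran} proved that the two test losses can differ by a factor approaching two in
planar linear regression, and derived this from a lemma valid in any dimension.
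This note gives simpler proofs of both results.

In the plane, gradient flow follows a parabola, while one large step lands exactly on a coordinate axis.
Both test losses can be read off from these two facts.
In higher dimension, a monotone ratio takes the place of the parabola.
Neither argument estimates how long training lasts.
\end{abstract}

\section{Introduction}

An optimizer that halts at train loss $\eps$ selects one point of a level set, and the test loss
is usually not constant on that set.
\citet{nakkiran} used this observation to show that the learning rate schedule can affect
generalization for a strongly convex objective. The two optimizers in question are:
\begin{enumerate}
\item[(A)] gradient flow, which stands for a small learning rate;
\item[(B)] annealed gradient descent, which takes $K$ large steps and then switches to gradient flow.
\end{enumerate}
For a certain regression problem with three samples, with probability $3/4$, the test loss is
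about $\frac32\eps$ for (A) and about $\frac34\eps$ for (B).

The original proof follows the optimizers in time. It bounds the stopping time of the flow from below,
substitutes that bound into the decay of each coordinate, and takes $K$ large to control (B).
But the output depends only on where the path meets the level set, and not on when.
The paths turn out to be easier to describe than the times (Figure~\ref{fig:main}).

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.05]
\draw[->,gray] (-2.6,0) -- (2.7,0) node[right] {$\delta_1$};
\draw[->,gray] (0,-2.3) -- (0,1.6) node[right] {$\delta_2$};
\draw[red,thick] (0,0) ellipse (0.866 and 1.225);
\draw[blue,very thick,->] plot[domain=1:0.5,variable=\s,samples=30] ({-2*\s*\s},{-2*\s});
\draw[thick,dashed,->] (-2,-2) to[bend right=35] (2,0);
\draw[very thick,->] (2,0) -- (0.866,0);
\fill (-2,-2) circle (1.5pt) node[left] {start};
\node[blue] at (-1.5,-1.3) {(A)};
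\node at (1.5,0.3) {(B)};
\end{tikzpicture}
\caption{{\bf A parabola and an axis.} The residual $\delta=\beta-\beta^*$ under the two optimizers,
each stopped on the ellipse of train loss $\eps$. The dashed arrow is a single large step.}
\label{fig:main}
\end{figure}

{\bf Our Contribution.}
We prove the planar theorem (Claim~1 of \citealp{nakkiran}) directly, in a few lines and with no lemma.
The proof gives the exact test loss of (B) for every $K\ge1$.
We also reprove the general statement (Lemma~1 there) under a weaker hypothesis.
The whole stopping-time analysis is replaced by one observation: if $A$ and $B$ are the parts of the
train loss above and below an eigenvalue gap of ratio $1+p$, then $A/B^{1+p}$ never increases along the flow.
Finally, we correct a parity oversight in the original statement's clause about degenerate samples.

{\bf Organization.}
Section~\ref{sec:main} sets up the example and states the theorem.
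Section~\ref{sec:discuss} compares the old proof with the new one.
Appendix~\ref{sec:formal} has the proofs; that of the planar theorem, in Appendix~\ref{sec:claim},
can be read straight after Section~\ref{sec:main}.

\subsection{Related Work}

The theorem, the example, the step size, and the idea of holding the steepest coordinate in oscillation
are all due to \citet{nakkiran}, who was motivated by a non-convex result of \citet{li}.
Later papers study related effects in other settings.
\citet{wu} treat SGD in overparameterized linear regression, and \citet{beugnot} compare two constant
step sizes for quadratics on a Hilbert space.
Both show that the residual aligns with an extreme eigenvector once the number of iterations is large enough.
Of the earlier proofs we know, the original is the shortest, so it is our point of comparison.

Our two ingredients are classical.
The orbits of a diagonal linear flow in the plane are power curves \citep{hsd}, and our monotone ratio is
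an inequality version of this fact.
A gradient step whose size is the reciprocal of a Hessian eigenvalue removes the corresponding component;
see, for example, \citet[Section~2.3]{curtis}.

\section{Convex Example}
\label{sec:main}

Fix $b>0$ and put $\beta^*=(b,b)$. Under the distribution $\cD$, the input $x$ is uniform on
$\{e_1,e_2\}$ and the label is $y=\langle\beta^*,x\rangle$.
The test loss is $L_\cD(\beta)=\E(\langle\beta,x\rangle-y)^2$, and the train loss $\hat L$ is the
same squared error averaged over $n=3$ independent samples.
Gradient flow means $\dot\beta=-\nabla\hat L(\beta)$, and a step of size $\eta$ is
$\beta\mapsto\beta-\eta\nabla\hat L(\beta)$.
Both optimizers start from $\beta=0$ and halt as soon as $\hat L\le\eps$.

Write $\delta=\beta-\beta^*$. If the sample contains $e_1$ twice and $e_2$ once, then
\[
\hat L=\tfrac23\delta_1^2+\tfrac13\delta_2^2,
\qquad
L_\cD=\tfrac12\delta_1^2+\tfrac12\delta_2^2 .
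\]
On the ellipse $\hat L=\eps$ we may eliminate either coordinate:
\begin{equation}
\label{eq:level}
L_\cD=\tfrac32\eps-\tfrac12\delta_1^2=\tfrac34\eps+\tfrac14\delta_2^2 .
\end{equation}
So it suffices that (A) ends with $\delta_1$ small and that (B) ends with $\delta_2=0$.
As we will check, the shapes of the two paths guarantee this:
\begin{center}
\begin{tabular}{lll}\toprule
Optimizer & Reaches the ellipse along & At the output\\\midrule
(A) Gradient flow & the parabola $\delta_1=-\delta_2^2/b$ & $|\delta_1|\le3\eps/b$\\
(B) Annealed, $\eta=3/2$ & the axis $\delta_2=0$ & $\delta_2=0$\\\bottomrule
\end{tabular}
\end{center}

\begin{claim}
\label{claim}
Let $0<\alpha<1$. Take $\cD$ as above with any $b\ge\sqrt{3/\alpha}$, and let $\eta=3/2$.
For any $0<\eps<1$ and $K\ge1$, let $\bad$ and $\good$ be the outputs of (A) and (B).
Both have train loss exactly $\eps$. On an event of probability $3/4$ over the three samples:
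\begin{enumerate}
\item $L_\cD(\bad)\ge\frac32\eps(1-\alpha)$;
\item $L_\cD(\good)=\frac34\eps$.
\end{enumerate}
The ratio of the test losses is therefore at least $2(1-\alpha)$.
On the complementary event, the test losses are equal for every $K$, and $\good=\bad$ if and only if $K$ is even.
\end{claim}

The original claim allows an additional $\exp(-\Omega(K))$ in item~2, and it asserts
$\good=\bad$ on the complementary event without mentioning parity.
Thus any even $K\ge2$ gives all of its assertions as written.
For odd $K$, that last equality is false in the original example itself, which has $b=100/\sqrt\alpha$
and $\eta=3/2$: the two outputs are mirror images with the same losses.
The remark ending Appendix~\ref{sec:claim} gives a stopping convention under which it holds for all $K$.

\section{Discussion}
\label{sec:discuss}

{\bf Similarities.}
Like \citet{nakkiran}, we work in a basis where the dynamics decouple, and we convert train loss into test loss
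coordinate by coordinate. In general dimension, our treatment of (B) is the original argument with the
error term written out.

{\bf Differences.}
The original proof is already elementary. The simplification consists in dropping the following steps.
\begin{itemize}
\item There is no bound on the stopping time. With it go the choice of a least-loaded coordinate,
the logarithms, and the term-by-term comparison of exponents.
\item The planar theorem does not pass through the general lemma, so there are no spectral hypotheses to verify.
\item In the plane, (B) needs no decay estimate and no limit in $K$. It reaches a best point of the level set exactly.
\end{itemize}
The monotone ratio does not even depend on solving the dynamics.
Suppose a smooth train loss splits as $A(u)+B(v)$, and that along its gradient flow $B>0$,
$\|\nabla A\|^2\ge(1+p)cA\ge0$ and $\|\nabla B\|^2\le cB$ for some $c,p>0$.
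Then $\dot A\le-(1+p)cA$ and $\dot B\ge-cB$, so the derivative of $A/B^{1+p}$ is at most zero.

{\bf Limitations.}
The exact landing on the axis uses the curvature ratio $2:1$; for other spectra an exponentially small
error remains. The general lemma, like the original, needs noiseless labels and commuting train and
test covariances. We make no new claim about neural networks.

\appendix
\section{Formal Statements}
\label{sec:formal}

We first prove the result in $d$ dimensions, and then Claim~\ref{claim}. Neither proof uses the other.

\subsection{Notation and Preliminaries}

The setting is that of \citet{nakkiran}. Labels are $y=\langle\beta^*,x\rangle$ with $x\in\R^d$.
The matrices $\E[xx^T]$ and $\frac1n\sum_jx_jx_j^T$ have a common orthonormal eigenbasis, with respective
eigenvalues $\lambda_i\ge0$ and $\gamma_1\ge\dots\ge\gamma_d>0$.
If $\delta_i$ are the coordinates of $\beta-\beta^*$ in this basis, then
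\[
\hat L=\sum_i\gamma_i\delta_i^2,\qquad L_\cD=\sum_i\lambda_i\delta_i^2 .
\]
Flowing for time $t$ multiplies $\delta_i$ by $e^{-2\gamma_it}$, and a step of size $\eta$ multiplies it by
$1-2\eta\gamma_i$. In particular, a flow that starts with $\hat L>\eps$ halts with $\hat L=\eps$.
The optimizers now start from an arbitrary point $\beta_0$, with residual $\delta(0)$.

\subsection{Main Lemma}

\begin{lemma}
\label{lem}
Let $1\le k\le d$ and $p>0$ be such that $\gamma_i\ge(1+p)\gamma_k$ for all $i<k$.
Split the train loss into
\[
A=\sum_{i<k}\gamma_i\delta_i^2,\qquad B=\sum_{i\ge k}\gamma_i\delta_i^2,
\]
with initial values $A_0$ and $B_0$. Suppose that $\eps>0$ and $0<\alpha<1$ satisfy
\[
\text{\rm(i)}\quad\gamma_1\delta_1(0)^2>\eps,
\qquad\qquad
\text{\rm(ii)}\quad\eps^pA_0\le\alpha B_0^{1+p}.
\]
Then the output $\beta_{\rm slow}$ of (A), and the output $\beta_{\rm fast}$ of (B) with $\eta=1/\gamma_1$ and $K\ge1$, satisfy
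\[
L_\cD(\beta_{\rm slow})\ge(1-\alpha)\,\eps\min_{i\ge k}\frac{\lambda_i}{\gamma_i},
\qquad
L_\cD(\beta_{\rm fast})\le\eps\max_{i:\gamma_i=\gamma_1}\frac{\lambda_i}{\gamma_i}+\rho^{2K}L_\cD(\beta_0).
\]
Here $\rho=\max_{i:\gamma_i<\gamma_1}|1-2\gamma_i/\gamma_1|<1$, with $\rho=0$ if all the $\gamma_i$ are equal.
\end{lemma}

\begin{proof}
{\bf Gradient Flow.}
Conditions (i) and (ii) force $B_0>0$.
Flowing for any time $t$ multiplies each term of $B$ by at least $s=e^{-4\gamma_kt}$, and each term of $A$ by
at most $s^{1+p}$. Hence $A/B^{1+p}$ never increases. At the output $A+B=\eps$, so
\[
A\le\frac{A_0}{B_0^{1+p}}\,\eps^{1+p}\le\alpha\eps .
\]
Thus $B\ge(1-\alpha)\eps$, and the first bound follows from $L_\cD\ge B\min_{i\ge k}\lambda_i/\gamma_i$.

{\bf Annealed Gradient Descent.}
A large step negates the coordinates with $\gamma_i=\gamma_1$, so by (i) all $K$ steps are taken.
Each step multiplies every other $|\delta_i|$ by at most $\rho$, and the flow shrinks it further.
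These other coordinates therefore contribute at most $\rho^{2K}L_\cD(\beta_0)$ to the final test loss.
The coordinates with $\gamma_i=\gamma_1$ end with train loss at most $\eps$ in total, so they contribute at most
$\eps\max_{i:\gamma_i=\gamma_1}\lambda_i/\gamma_i$.
\end{proof}

This contains Lemma~1 of \citet{nakkiran}. Its first hypothesis is (i). Its second is (ii) with $B_0$ replaced by
$(d-k+1)\min_{i\ge k}\gamma_i\delta_i(0)^2$, which is at most $B_0$, so it implies (ii).
Our error term is $\exp(-\Omega(K))$, and it is at most the rate $\rho^K$ given there as soon as
$\rho^KL_\cD(\beta_0)\le1$.

\subsection{Proof of Claim~\ref{claim}}
\label{sec:claim}

\begin{proof}
Initially $\delta=(-b,-b)$ and $\hat L=b^2>3$.
Six of the eight equally likely samples contain both $e_1$ and $e_2$; this is the event of probability $3/4$.
By symmetry, assume that $e_1$ occurs twice, so that $\nabla\hat L=(\frac43\delta_1,\frac23\delta_2)$.

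{\bf Gradient Flow.}
The path $\delta(t)=-b\,(e^{-4t/3},e^{-2t/3})$ lies on the parabola $\delta_1=-\delta_2^2/b$.
Where it meets the ellipse $\hat L=\eps$ we have $\delta_2^2\le3\eps$, and hence
$\delta_1^2\le9\eps^2/b^2\le3\alpha\eps$. Item~1 follows from \eqref{eq:level}.

{\bf Annealed Gradient Descent.}
A step of size $3/2$ is the map $(\delta_1,\delta_2)\mapsto(-\delta_1,0)$.
So each large step ends at $(\pm b,0)$, where $\hat L=\frac23b^2>\eps$, and the flow then follows the axis
$\delta_2=0$ to the ellipse. Item~2 follows from \eqref{eq:level}.

{\bf Identical Samples.}
If all three inputs are $e_1$, say, then $\hat L=\delta_1^2$ and $\delta_2$ never moves.
A large step multiplies $\delta_1$ by $-2$, and the flow preserves its sign.
So (A) halts at $\delta_1=-\sqrt\eps$ and (B) at $\delta_1=-(-1)^K\sqrt\eps$.
These two points have the same test loss, and they coincide exactly when $K$ is even.
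\end{proof}

{\bf Remark.}
Suppose that the threshold is also monitored along the line segment of each large step, and take $b\ge4$ as well.
Then parity plays no role.
With identical samples, the first segment runs from $\delta_1=-b$ to $2b$ and so halts at $-\sqrt\eps$,
giving $\good=\bad$ for every $K$.
With mixed samples, the first segment is $\delta=b\,(2u-1,\,u-1)$ for $0\le u\le1$.
On it $\hat L=\frac13b^2(9u^2-10u+3)\ge\frac2{27}b^2>\eps$, so the run still reaches the axis and stays on it.
Items~1 and~2 are unchanged.

\end{document}
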